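# The Cut Norm Governs Markovian Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for each individual Markov chain, the worst-case rate of averaged stochastic subgradient descent driven by that chain. The chain may be periodic and countably infinite. The losses are convex and nonsmooth, and their Lipschitz constants may be unbounded across states. Up to universal factors, the constant in front of $T^{-1/2}$ is given by the mean squared Lipschitz constant and a weighted *cut norm* of the operator that solves Poisson's equation. The upper bound extends to entropic and smooth mirror maps, and the lower bound holds for every non-increasing step size schedule. The rate $T^{-1/2}$ is attainable if and only if the Lipschitz constants summed over one excursion of the chain have a finite second moment. For deterministic cycles and for a class of reversible chains, we find the exact constant.

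## 1 Introduction

Mirror descent [16, 3] minimizes a Lipschitz convex function at the rate $T^{-1/2}$, and it keeps this rate when subgradients are sampled independently. When they are sampled along a Markov chain, the constant depends on the chain. Duchi et al. [8] bound the error by $\mathcal O(\sqrt{\tau_{\rm mix}/T})$, and the mixing time also governs the later guarantees of [7, 19]. The lower bounds of [8, 19, 18] show that dependence on the mixing time cannot be avoided on specially constructed processes.

Finer information is available for smooth problems. The asymptotic variance determines the limiting covariance of stochastic gradient descent [11], and hitting times give oracle lower bounds [9]. Dependence affects only lower-order terms when the conditional mean gradient vanishes at the optimum [10].

Biyikoglu and Srikant [5] replace mixing by Poisson's equation (see also [17]). For a finite irreducible chain, possibly periodic, their leading term is $\sqrt{(1+\|Y\|_\infty)/T}$, where $Y=(I-P+\mathbf 1\pi)^{-1}-\mathbf 1\pi$. For countable chains with unbounded subgradients, they obtain the rate $T^{-1/2}$ under a geometric drift condition.

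Their work suggests a question that, to our knowledge, has not been asked. *For a given chain, is the true worst-case constant of the algorithm determined by a norm of $Y$, and if so, by which one?* For convex losses with a common Lipschitz constant, we show that the answer is the cut norm
$$\|Y\|_\square=\max_{U,U'\subseteq\mathcal X}\Big|\sum_{x\in U,\;y\in U'}\pi(x)Y_{xy}\Big|.$$
Our contributions are the following.

**A Two-Sided Rate for Every Chain:** In the Euclidean setting, the optimally tuned algorithm has worst-case error of order $\sqrt{(1+\|Y\|_\square)/T}$ as $T\to\infty$. Theorem 3.6 proves this in a weighted form that covers countable chains and unbounded subgradients. Its upper and lower bounds differ by a factor of less than 7.

**An Upper Bound Beyond the Euclidean Setting:** The same quantity bounds the error for entropic and smooth mirror maps. The proofs in [5, 8] bound the average suboptimality of the individual iterates. We show that no such argument can give the cut norm, and we analyze the averaged iterate directly.

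**Exact Constants:** Our upper bound is attained on deterministic cycles and on transitive reversible chains with nonnegative spectrum.

**A Necessary and Sufficient Condition for Unbounded Noise:** For convex losses, we replace geometric drift by a second moment condition on excursions. When the condition fails, no schedule achieves the rate $T^{-1/2}$.

Section 2 compares the cut norm with familiar parameters, and Section 3 states the assumptions and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Sections 6 and 7 treat finite and infinite state spaces. The remaining proofs are in the Appendices.

## 2 Motivating Examples

For a finite chain and 1-Lipschitz losses, we work with
$$\kappa=\max\{\langle u,PYv\rangle_\pi:\ |u|,|v|\le1,\ \pi u=0\},\qquad \langle u,v\rangle_\pi=\sum_x\pi(x)u(x)v(x).$$
The matrix $\pi(x)Y_{xy}$ has zero row and column sums, and $PY=Y-I+\mathbf 1\pi$. Hence $2\|Y\|_\square-\frac12\le\kappa\le4\|Y\|_\square+1$. None of the usual parameters of a chain is equivalent to $1+\kappa$.

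*Expanders.* For simple random walk on a family of 3-regular expanders with $N$ vertices, $\kappa\le\|PY\|_{L^2(\pi)}=\mathcal O(1)$. However, $(I-P^k)Y=\sum_{t<k}(P^t-\mathbf 1\pi)$, and a ball of radius $k=\lfloor\log_2N\rfloor-3$ contains at most half of the vertices. Thus $\|Y\|_\infty\ge k/2$.

*A rare sticky state.* Take two states with $P_{01}=p^2$ and $P_{10}=p$, for small $p$. The relaxation time is of order $1/p$. With $\lambda_2=1-p-p^2$, we have $\kappa=2\pi(1)\lambda_2/(1-\lambda_2)\le2$.

*Cycles.* On the deterministic cycle of length $d$, every function has asymptotic variance zero. Yet $\kappa$ is of order $d$ (Section 6.2).

## 3 Problem Description and Assumptions

Let $\Theta\subset\mathbb R^n$ be compact and convex, with diameter at most $R$ in a norm $\|\cdot\|$. Let $\theta^\star$ minimize $\bar f=\sum_x\pi(x)f(\cdot,x)$ over $\Theta$. A *schedule* is a deterministic, positive, non-increasing sequence $\epsilon_0,\dots,\epsilon_{T-1}$. The Markovian mirror descent algorithm of [5] is
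$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \langle g_t,\theta\rangle+\frac1{\epsilon_t}D_h(\theta,\theta_t),\qquad g_t=g(\theta_t,X_t),\qquad \bar\theta_T=\frac{\sum_{t<T}\epsilon_t\theta_t}{\sum_{t<T}\epsilon_t},\tag{1}$$
where $D_h$ is the Bregman divergence of $h$. Its *gap* is $\mathbb E\bar f(\bar\theta_T)-\bar f(\theta^\star)$.

**Assumption 3.1.** The chain $\{X_t\}$ is irreducible and positive recurrent on a finite or countable set $\mathcal X$. It has transition matrix $P$, stationary distribution $\pi$ and an arbitrary fixed initial state $X_0=o$.

Since $\pi P^t=\pi$, every $\phi\ge0$ satisfies
$$\mathbb E\phi(X_t)\le\pi(\phi)/\pi(o)\quad\text{for all }t.\tag{2}$$

**Assumption 3.2.** There is a function $A:\mathcal X\to[1,\infty)$ with $\pi(A)<\infty$ such that each $f(\cdot,x)$ is convex and $A(x)$-Lipschitz on $\mathbb R^n$. Moreover, $f(\theta,\cdot)$ is $\pi$-integrable and $g(\theta,x)\in\partial_\theta f(\theta,x)$.

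*Remark.* As in [8], we require convex losses but no continuity of $g$. In [5], only $\bar f$ is convex, while the noise is Lipschitz in $\theta$. Neither class contains the other. Proposition 6.4 shows that the cut norm does not suffice for the class of [5].

**Assumption 3.3.** The function $h$ is $\mu$-strongly convex, the iterates (1) are well defined, and $D_h(\theta^\star,\theta_0)\le M$. There are a constant $L$ and seminorms $|\cdot|_\theta\le\|\cdot\|_*$, each induced by a positive semidefinite quadratic form, with the following property. Writing $r=\epsilon_t\|g_t\|_*/\mu$, for every $w\in\mathbb R^n$,
$$|\langle w,\theta_{t+1}-\theta_t\rangle|\le r\big(|w|_{\theta_t}+Lr\|w\|_*\big),\qquad \big||w|_{\theta_{t+1}}-|w|_{\theta_t}\big|\le Lr\|w\|_* .$$

*Remark.* The last condition holds with $L=0$ in the Euclidean setting and with $L=1/2$ for entropy on the simplex. It also holds for mirror maps with a Lipschitz Hessian (Appendix A).

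We fix a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|\le\Delta|\cdot|$. By John's theorem, one can take $\Delta\le\sqrt n$. The constants $L$ and $\Delta$ will affect only lower-order terms.

Let $\tau_o=\inf\{t\ge1:X_t=o\}$ and $S=\sum_{t<\tau_o}A(X_t)$.

**Assumption 3.4.** $\mathbb E_o[S^2]<\infty$.

**Lemma 3.5.** *Under Assumption 3.4, there are a linear operator $Y$ and a function $B\ge A$ with $\pi(AB)<\infty$ such that, whenever $|\phi|\le cA$,*
$$(I-P)Y\phi=\phi-\pi\phi,\qquad\langle A,PY\phi\rangle_\pi=0,\qquad |Y\phi|,\ |PY\phi|\le cB.$$

*Proof.* Kac's formula states that $\pi\phi=\pi(o)\mathbb E_o\sum_{t<\tau_o}\phi(X_t)$. Hence
$$Y_o\phi(x):=\mathbb E_x\sum_{t<\tau_o}(\phi(X_t)-\pi\phi)$$
vanishes at $o$, and conditioning on the first step shows that it solves Poisson's equation.

Let $B_0(x)=\mathbb E_xS$. Both $Y_o\phi$ and $PY_o\phi=Y_o\phi-\phi+\pi\phi$ are bounded in absolute value by $2c(1+\pi A)B_0$. By Kac's formula and the Markov property,
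$$\pi(AB_0)=\pi(o)\,\mathbb E_o\sum_{t\le j<\tau_o}A(X_t)A(X_j)\le\pi(o)\mathbb E_oS^2 .$$
Set $Y\phi=Y_o\phi-\langle A,PY_o\phi\rangle_\pi/\pi(A)$, and let $B$ be a large multiple of $B_0$. ∎

For a finite chain with $A\equiv1$, this $Y$ is the matrix of Section 1. In general, we define
$$\kappa=\sup\{\langle u,PYv\rangle_\pi:\ |u|,|v|\le A,\ \pi u=0\},$$
$$\Gamma=\sup\{\pi(A\,\|PYv\|_2):\ k\ge1,\ v:\mathcal X\to\mathbb R^k,\ \|v\|_2\le A\}.$$
By dominated convergence, $PY$ acts through a matrix, and $\sum_{x,y}\pi(x)A(x)|(PY)_{xy}|A(y)\le\pi(AB)$. Finitely supported functions therefore suffice in these suprema.

Grothendieck's inequality (see [1]) states that the supremum of $\sum m_{xy}\langle u_x,v_y\rangle$ over vectors in a Euclidean unit ball is at most $1.783$ times its supremum over scalars in $[-1,1]$. Subtracting a multiple of $A$ from a scalar $u$ leaves $\langle u,PYv\rangle_\pi$ unchanged, so we can impose $\pi u=0$ at the cost of a factor 2. Thus
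$$\kappa\le\Gamma\le3.57\,\kappa.\tag{3}$$

A *Euclidean problem* is one that satisfies Assumption 3.2 with $\|\cdot\|=\|\cdot\|_2$ and $h=\frac12\|\cdot\|_2^2$, in any dimension. For fixed $P$, $A$ and $o$, let $\mathcal E_T(\epsilon)$ be the supremum of the gap over Euclidean problems of diameter at most 1. Let $\mathcal E_T^\star$ be the infimum of $\mathcal E_T(\epsilon)$ over schedules.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $A\ge1$ satisfy $\pi(A)<\infty$.*

*(i) If $\mathbb E_oS^2<\infty$, then*
$$0.4\sqrt{\pi(A^2)+\kappa}\ \le\ \liminf_{T\to\infty}\sqrt T\,\mathcal E_T^\star\ \le\ \limsup_{T\to\infty}\sqrt T\,\mathcal E_T^\star\ \le\ 2.7\sqrt{\pi(A^2)+\kappa}.$$

*(ii) If $\mathbb E_oS^2=\infty$, then $\sqrt T\,\mathcal E_T^\star\to\infty$.*

## 4 Convergence Analysis

**Theorem 4.1.** *Under Assumptions 3.1–3.4, the constant step size $\epsilon=\alpha/\sqrt T$ gives*
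$$\mathbb E\bar f(\bar\theta_T)-\bar f(\theta^\star)\le\frac1{\sqrt T}\Big[\frac M\alpha+\frac\alpha{2\mu}\big(\pi(A^2)+2\Gamma\big)+o(1)\Big].$$
*The term $o(1)$ depends on the optimization problem only through $R,\mu,L$ and $\Delta$.*

*Proof.* We use the standard Poisson decomposition [4, 5] in the following form. Let $\phi_t$ be random functions on $\mathcal X$, bounded by a constant times $A$, with $\phi_{t+1}$ determined by $X_0,\dots,X_t$. Since $\mathbb E\,Y\phi_{t+1}(X_{t+1})=\mathbb E\,PY\phi_{t+1}(X_t)$,
$$\sum_{t=t_0}^{T-1}\mathbb E[\phi_t(X_t)-\pi\phi_t]=\mathbb E[Y\phi_{t_0}(X_{t_0})-Y\phi_T(X_T)]+\sum_{t=t_0}^{T-1}\mathbb E\big[PY(\phi_{t+1}-\phi_t)(X_t)\big].\tag{4}$$
Put $s=\epsilon/\mu$ and $\delta_t=\theta_{t+1}-\theta_t$. The usual mirror descent estimates (see the proof of [5, Theorem 4.1]) are
$$\|\delta_t\|\le sA(X_t),\qquad\sum_{t<T}\langle g_t,\theta_t-\theta^\star\rangle\le\frac M\epsilon+\frac s2\sum_{t<T}A(X_t)^2.\tag{5}$$
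We will apply (4) to a lower approximation of the loss whose gradient changes slowly in time.

*Step 1: smoothing.* For $\lambda>0$, define the Moreau envelope
$$f_\lambda(\theta,x)=\min_y\big\{f(y,x)+A(x)|y-\theta|^2/(2\lambda)\big\}.$$
It is convex and $A(x)$-Lipschitz. Its gradient is $A(x)/\lambda$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, and $0\le f-f_\lambda\le\Delta^2\lambda A/2$. Subtracting a function of $x$ from the losses, we may assume that $f_\lambda(\theta^\star,\cdot)=0$.

*Step 2: a secant through the running average.* Let $a_0=\theta_0$ and $a_{t+1}=a_t+(\theta_t-a_t)/(t+1)$, so that $a_T=\bar\theta_T$. For $\beta\in(0,1]$, define
$$\Psi(a,\theta,x)=f_\lambda(a,x)+\frac{f_\lambda(a+\beta(\theta-a),x)-f_\lambda(a,x)}\beta,\qquad\psi_t=\Psi(a_t,\theta_t,\cdot).$$
Interpolation between an iterate and its running average is used algorithmically in [6]. Here it enters only the analysis.

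We have $|\psi_t|\le2RA$. Difference quotients of a convex function are monotone, so
$$\psi_t(X_t)\le f_\lambda(\theta_t,X_t)\le\langle g_t,\theta_t-\theta^\star\rangle+\Delta^2\lambda A(X_t)/2.\tag{6}$$
For the same reason, $\psi_t\ge(t+1)f_\lambda(a_{t+1},\cdot)-tf_\lambda(a_t,\cdot)$ whenever $t+1\ge1/\beta$. For each of the fewer than $1/\beta$ other indices, this inequality fails by at most $2RA$. Summing gives
$$T\big(\bar f(\bar\theta_T)-\bar f(\theta^\star)\big)\le\sum_{t<T}\pi\psi_t+\big(2R/\beta+T\Delta^2\lambda/2\big)\pi(A).\tag{7}$$

*Step 3: the increments.* Define
$$v_t(x)=\nabla f_\lambda\big((1-\beta)a_t+\beta\theta_t,\,x\big),\qquad\chi_t(x)=A(x)\,|PYv_t(x)|_{\theta_t},$$
$$\nu_t=\Big(Ls+\frac{\beta s}\lambda\Big)A(X_t)+\frac R{\lambda(t+1)}.$$
The point at which $v_t$ is evaluated moves by at most $\beta sA(X_t)+R/(t+1)$ in one step. Also, $|v_t|_{\theta_t}\le\|v_t\|_*\le A$. Hence Lemma 3.5, Assumption 3.3 and the definition of $\Gamma$ give
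$$0\le\chi_t\le AB,\qquad\pi\chi_t\le\Gamma,\qquad|\chi_{t+1}-\chi_t|\le\nu_tAB.\tag{8}$$

The function $\Psi$ is $2A(x)/\beta$-Lipschitz in $a$, and its gradient in $\theta$ at $(a_t,\theta_t)$ is $v_t(x)$. Therefore
$$\big|\psi_{t+1}-\psi_t-\langle v_t,\delta_t\rangle\big|\le\Big[\frac{2R}{\beta(t+1)}+\|\delta_t\|\min\Big\{2,\frac{\beta\|\delta_t\|}\lambda\Big\}\Big]A.$$
Assumption 3.3 and (5) also give
$$|\langle PYv_t(X_t),\delta_t\rangle|\le s\chi_t(X_t)+s(AB)(X_t)\min\{1,LsA(X_t)\}.$$
Applying (4) to $\psi_t$ and combining with (5)–(7), we obtain
$$T\cdot\mathrm{gap}\le\frac M\epsilon+s\sum_{t<T}\mathbb E\Big[\frac{A(X_t)^2}2+\chi_t(X_t)+(AB)(X_t)\min\{3,\nu_t\}\Big]+\mathcal R.\tag{9}$$
Here, writing $\bar A=\max\{\pi A,\sup_t\mathbb EA(X_t)\}$ and $\bar B=\max\{\pi A,\sup_t\mathbb EB(X_t)\}$,
$$\mathcal R=T\Delta^2\lambda\bar A+8\bar BR\log(eT)/\beta .$$
Both $\bar A$ and $\bar B$ are finite by (2).

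*Step 4: a second use of Poisson's equation.* Take $\beta=T^{-1/3}$ and $\lambda=T^{-2/3}$. Then $\mathcal R=o(\sqrt T)$, and (2) gives $\sum_t\mathbb E[B(X_t)\nu_t]=\mathcal O(T^{5/6})$.

Fix a finite set $F\subseteq\mathcal X$. Applying (4) to $\chi_t\mathbf 1_F$ and using (8), we get
$$\sum_{t<T}\mathbb E[(\chi_t\mathbf 1_F)(X_t)]\le T\Gamma+o(T).$$
The third term inside the expectation in (9) contributes $o(T)$ on $\{X_t\in F\}$. On $\{X_t\notin F\}$, the second and third terms together contribute at most $4T\pi(AB\mathbf 1_{F^c})/\pi(o)$. This is an arbitrarily small fraction of $T$ when $F$ is large.

Finally, $T^{-1}\sum_t\mathbb EA(X_t)^2\to\pi(A^2)$ by the ergodic theorem and (2). Dividing (9) by $T$ completes the proof. ∎

**Corollary 4.2.** *With $\alpha^2=2M\mu/(\pi(A^2)+2\Gamma)$, the gap is at most*
$$(1+o(1))\sqrt{\frac{2M(\pi(A^2)+2\Gamma)}{\mu T}}.$$

For Euclidean problems of diameter at most 1, we can take $M=1/2$, $\mu=\Delta=1$ and $L=0$. Together with (3), this proves the upper bound in Theorem 3.6(i).

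## 5 A Matching Lower Bound

Call a number $q$ *forced* if there are a Euclidean problem of any finite diameter, an affine function $\ell\le\bar f-\bar f(\theta^\star)$ on $\Theta$, and constants $\eta,C>0$ such that
$$\sum_{t=t_0}^{T-1}\epsilon_t\,\mathbb E\ell(\theta_t)\ge q\sum_{t=t_0}^{T-1}\epsilon_t^2-C\tag{10}$$
for every $T$, every schedule and every $t_0$ with $\epsilon_{t_0}\le\eta$. We first turn forced numbers into lower bounds, and then construct three families of them.

**Lemma 5.1.** *If $q>0$ is forced, then $\liminf\sqrt T\,\mathcal E_T^\star\ge\sqrt{2q}$. This does not require Assumption 3.4.*

*Proof.* It suffices to consider a sequence of horizons and schedules with $\mathcal E:=\mathcal E_T(\epsilon)=\mathcal O(T^{-1/2})$. Write $\Sigma=\sum_t\epsilon_t$, and fix $\rho\in(0,1)$. Two deterministic problems constrain the schedule.

The *slope problem* has loss $\rho y/\max\{1,\Sigma\}$ on $[0,\rho]$ and starts at $y_0=\rho$. Its weighted average is at least $\rho/2$, so its gap is at least $\rho^2/(2\max\{1,\Sigma\})$. Thus $\Sigma=\Omega(\sqrt T)$.

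The *bouncing problem* has loss $|y|$ on $[0,1]$, with subgradient $-1$ at $0$. It satisfies
$$\max\{y_{t-2},y_{t-1},y_t\}\ge\min\{\epsilon_t,1\}.\tag{11}$$
Indeed, if $y_{t-2}<\epsilon_t$, then $y_{t-2}$ or $y_{t-1}$ is zero, and the following step is upward. Starting from $y_0=1$, we obtain $\sum_t\epsilon_t\min\{\epsilon_t,1\}\le3\Sigma\mathcal E$.

For large $T$, steps exceeding 1 therefore have total at most $\Sigma/2$. The Cauchy–Schwarz inequality applied to the other steps gives $\Sigma^2/(4T)\le3\Sigma\mathcal E$. It follows that $\Sigma\asymp\sqrt T$ and $\sum_t\epsilon_t^2=\mathcal O(1)$.

Hardy's inequality gives $\sum_t\frac{\epsilon_t}{t+1}\sum_{j\le t}\epsilon_j\le2\sum_t\epsilon_t^2$. Hence some $t_0\le\sqrt T$ satisfies $\epsilon_{t_0}\sum_{j\le t_0}\epsilon_j=\mathcal O(1/\log T)$. Since $\sum_{t<t_0}\epsilon_t=\mathcal O(T^{1/4})$, we also have $\sum_{t\ge t_0}\epsilon_t^2\ge\Sigma^2/T-o(1)$.

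Set $r=\epsilon_{t_0}/\eta$, which tends to zero. Rescale the problem in (10) to have losses $\rho rf(\cdot/r,x)$ on $r\Theta$. Its iterates are $r$ times the original iterates for the schedule $\rho\epsilon_t/r$. Therefore $\Sigma$ times its gap is at least
$$\rho^2q\sum_{t\ge t_0}\epsilon_t^2-Cr^2-\mathcal O\Big(r\sum_{t<t_0}\epsilon_t\Big)\ge\rho^2q\,\Sigma^2/T-o(1).$$
Take the product of this problem with the slope problem. For large $T$, the product has diameter at most 1 and $A(x)$-Lipschitz losses. The gaps add, so
$$\Sigma\mathcal E\ge\rho^2\big(\tfrac12+q\Sigma^2/T\big)-o(1)\ge\rho^2\sqrt{2q}\,\Sigma/\sqrt T-o(1).$$
Letting $\rho\to1$ proves the claim. ∎

For finitely supported $u$ with $\pi u=0$, the function $Y_ou$ is bounded, by the strong Markov property at the first visit to the support. Expanding the square and using Kac's formula gives
$$\sigma^2(u):=\pi(o)\,\mathbb E_o\Big(\sum_{t<\tau_o}u(X_t)\Big)^2=\pi(u^2)+2\langle u,PY_ou\rangle_\pi.\tag{12}$$
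Under Assumption 3.4, we may replace $Y_o$ by $Y$ here. By the functional central limit theorem [14, Section 17.4], the process $N^{-1/2}\sum_{t<Nr}u(X_t)$ converges weakly to $\sigma(u)W_r$, where $W$ is a standard Brownian motion.

**Lemma 5.2.** *Let $u:\mathcal X\to\mathbb R^k$ be finitely supported, with $\pi u=0$ and $\|u\|_2\le A$. Every $q<\frac12\sum_i\sigma^2(u_i)$ is forced. This does not require Assumption 3.4.*

*Proof.* Shrink $u$ slightly, so that $c=u+\gamma\mathbf 1$ satisfies $\|c\|_2\le A$ for small $\gamma>0$. Use the losses $\langle c(x),w\rangle$ on $[0,1]^k$, with $\ell=\bar f=\gamma\sum_iw_i$. The coordinates evolve separately, so it suffices to treat $k=1$ and $q>0$.

The iterate is the workload of a queue, and we follow the classical arguments of Loynes [13] and Kingman [12]. Put
$$\varphi_t=\max_{0\le m\le N}\Big(-\sum_{j=1}^mc(X_{t-j})\Big).$$
Take $N=\lfloor H/\gamma^2\rfloor$. For the stationary chain, $\gamma\varphi_N$ converges in law to $\max_{r\le H}(\sigma(u)W_r-r)$ as $\gamma\to0$. The mean of this limit tends to $\sigma^2(u)/2$ as $H\to\infty$. By Fatou's lemma, we can fix $\gamma$ and $N$ with $\gamma\mathbb E_\pi\varphi_N>q$.

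Choose $\eta\le1/(N\|c\|_\infty)$. Then no partial sum of at most $N$ unprojected steps after time $t_0$ exceeds 1. Comparing the iterate with these partial sums gives, for $t\ge t_0+N$,
$$w_t\ge\epsilon_t\varphi_t-N\|c\|_\infty(\epsilon_{t-N}-\epsilon_t).$$
By the ergodic theorem and (2), there is a $K$ such that $\gamma\mathbb E\varphi_t$ has average at least $q$ over every $K$ consecutive times. Thus every sum of $\gamma\mathbb E\varphi_t-q$ over an interval is at least $-Kq$. Summation by parts against the non-increasing weights $\epsilon_t^2$, together with $\sum\epsilon_t(\epsilon_{t-N}-\epsilon_t)\le N\eta^2$, proves (10). ∎

Asymptotic variance does not account for all of $\kappa$, as the cycle shows. The next lemma supplies the rest. Its problems have one coordinate for each of finitely many states. In part (ii), these coordinates record where another coordinate tends to be when each state is visited.

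**Lemma 5.3.** *Let Assumption 3.4 hold.*

*(i) Every $q<\pi(A^2)/3$ is forced.*

*(ii) Let $u,v$ be finitely supported, with $\pi u=0$, $|u|\le\frac35A$ and $|v|\le A$. Every*
$$q<\tfrac13\langle u,PYv\rangle_\pi-\tfrac12\sigma^2(u)-\tfrac19\pi(A^2)$$
*is forced.*

*Proof.* In both constructions, the losses vanish outside a finite set $F$. Sums over $t$ run from $t_0$ to $T-1$, and $V=\sum\epsilon_t^2$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive error $\mathcal O(\eta(1+V))$, uniformly in the schedule, $t_0$ and $\eta\le1$. Such errors are absorbed in (10) by taking $\eta$ small.

Let $y_t$ be any coordinate of the iterate, and let $\phi$ be finitely supported. Set $\epsilon_T=0$. Applying (4) to $\epsilon_ty_t\phi$ gives
$$\sum\epsilon_t\mathbb E[y_t(\phi(X_t)-\pi\phi)]\approx\sum\epsilon_t\mathbb E[(y_{t+1}-y_t)PY\phi(X_t)].\tag{13}$$
Applying (4) to $\epsilon_t^2\phi$, and summing by parts, give respectively
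$$\sum\epsilon_t^2\,\mathbb E\phi(X_t)\approx V\pi\phi,\qquad\sum\epsilon_t(y_{t+1}-y_t)\approx0.\tag{14}$$

(i) On $[0,1]^F$, use $f(z,x)=A(x)|z_x|$ for $x\in F$, with subgradient $-A(x)e_x$ when $z_x=0$. Take $\ell=\bar f$, which is linear on this domain.

The coordinate $z_x$ moves only when $X_t=x$. Thus (13) with $\phi=\mathbf 1_{\{x\}}$ and (14) give
$$\pi(x)\sum\epsilon_t\mathbb Ez_{t,x}\approx\sum\epsilon_t\mathbb E[z_{t,x}\mathbf 1_{X_t=x}].$$
Observed at visits to $x$, this coordinate follows the bouncing problem with steps $\epsilon_tA(x)$. For small $\eta$, (11) and (14) show that the right side is $\gtrsim V\pi(x)A(x)/3$. Multiply by $A(x)$, sum over $F$, and take $F$ large.

(ii) Let $F$ contain the supports of $u$ and $v$. Let $\theta=(w,(z_x)_{x\in F})$ range over the unit ball, and set
$$f(\theta,x)=u(x)w+\tfrac13A(x)|w-z_x|\quad(x\in F),\qquad\ell(\theta)=\tfrac13\sum_{x\in F}\pi(x)v(x)(w-z_x).$$
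Since $\pi u=0$, we have $\min\bar f=0$ and $\ell\le\bar f$. For $X_t\in F$, the subgradient is $g_t=(u(X_t)+\xi_t)e_w-\xi_te_{X_t}$ with $|\xi_t|\le A(X_t)/3$. Its norm is at most $A(X_t)$, because $(14/15)^2+1/9<1$.

Write $\theta_{t+1}=\theta_t-\epsilon_tg_t-n_t$, where $n_t$ is the displacement caused by projection. Both $g_t$ and $n_t$ vanish when $X_t\notin F$. Homogeneity gives $\langle g_t,\theta_t\rangle=f(\theta_t,X_t)$, so
$$\|\theta_{t+1}\|^2+2\|n_t\|\le\|\theta_t\|^2-2\epsilon_tf(\theta_t,X_t)+\epsilon_t^2\|g_t\|^2.$$
Let $J=\frac13\sum\epsilon_t\mathbb E[A(X_t)|w_t-z_{t,X_t}|\mathbf 1_{X_t\in F}]$. Summing the last inequality yields
$$J+\sum\mathbb E\|n_t\|\le\tfrac12-\sum\epsilon_t\mathbb E[u(X_t)w_t]+\tfrac12\sum\epsilon_t^2\mathbb E\|g_t\|^2.\tag{15}$$
By (13), the right side is $\mathcal O(1+V)$. Hence $\sum\epsilon_t\mathbb E\|n_t\|\approx0$. The second relation in (14), applied to $z_x$, now gives
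$$\sum\epsilon_t^2\,\mathbb E[\xi_t\mathbf 1_{X_t=x}]\approx0\quad\text{for every }x\in F.\tag{16}$$
Thus neither $n_t$ nor $\xi_t$ contributes to the right side of (13), and
$$\sum\epsilon_t\mathbb E[w_t(\phi(X_t)-\pi\phi)]\approx-V\langle u,PY\phi\rangle_\pi,\qquad\sum\epsilon_t\mathbb E[z_{t,x}(\phi(X_t)-\pi\phi)]\approx0.\tag{17}$$

By (16), the cross term in $\|g_t\|^2=u(X_t)^2+2u(X_t)\xi_t+2\xi_t^2$ is also negligible. Substituting (17) with $\phi=u$ into (15) gives
$$J\lesssim\tfrac12+V\big(\tfrac12\sigma^2(u)+\tfrac19\pi(A^2)\big).$$
Finally, use (17) with $\phi=v$ for $w$, and with $\phi=\mathbf 1_{\{x\}}$ for $z_x$:
$$\sum\epsilon_t\mathbb E\ell(\theta_t)\approx\tfrac13\sum\epsilon_t\mathbb E[v(X_t)(w_t-z_{t,X_t})]+\tfrac13V\langle u,PYv\rangle_\pi\ge-J+\tfrac13V\langle u,PYv\rangle_\pi.$$
The last two displays prove (10). ∎

*Proof of the lower bound in Theorem 3.6(i).* Let $q^\star$ be the supremum of the forced numbers. Lemma 5.3(i) gives $\pi(A^2)\le3q^\star$. For $u$ as in Lemma 5.3(ii), Lemma 5.2 applied to $\frac53u$ gives $\frac12\sigma^2(u)\le\frac9{25}q^\star$. Hence Lemma 5.3(ii) yields
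$$\kappa/5\le\big(1+\tfrac9{25}+\tfrac13\big)q^\star.$$
Therefore $\pi(A^2)+\kappa\le11.5\,q^\star$. Since $\sqrt{2/11.5}>0.4$, Lemma 5.1 completes the proof. ∎

## 6 Finite-State Markov Chains

In this section $\mathcal X$ is finite and $A\equiv1$. Then
$$\Gamma\le\min\{\|Y\|_\infty,\ \|PY\|_{L^2(\pi)}\},\tag{18}$$
and we may take $B$ to be the constant $\max\{1,\|Y\|_\infty\}$.

### 6.1 General Irreducible Chains

The remainder in Theorem 4.1 can be made explicit, with no direct dependence on the number of states or on $\min_x\pi(x)$.

**Theorem 6.1.** *Let the step size $\epsilon$ be constant, and suppose that $\zeta:=\big(\Delta^2\mu R\log(eT)/(\epsilon T)\big)^{1/3}\le1$. Then*
$$\mathrm{gap}\le\frac M{\epsilon T}+\frac\epsilon\mu\Big[\frac12+\Gamma+13B\zeta+2B^2\Big(\frac{L\epsilon}\mu+\frac1T\Big)\Big].$$

*Proof.* See Appendix B. ∎

For $\epsilon\asymp T^{-1/2}$, the norm $\|Y\|_\infty$ therefore appears only in terms of order at most $T^{-2/3}(\log T)^{1/3}$.

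### 6.2 Periodic Chains

Suppose that the chain has period $d\ge2$. Let $\omega=e^{2\pi i/d}$, and let $\phi$ equal $\omega^r$ on the $r$th cyclic class. Then $PY\phi=\frac\omega{1-\omega}\phi$, and taking real and imaginary parts gives $\kappa\ge\frac14\csc(\pi/d)$. By Theorem 3.6, a factor of order $\sqrt d$, as in the bounds of [5, Section 5.2], is unavoidable on *every* chain of period $d$.

On the deterministic cycle, (1) is the incremental subgradient method of [15], and we can identify the constant exactly.

**Theorem 6.2.** *For the deterministic cycle of length $d\ge2$ and the constant step size $\epsilon=\alpha/\sqrt T$,*
$$\lim_{T\to\infty}\sqrt T\,\mathcal E_T(\epsilon)=\frac1{2\alpha}+\frac\alpha2\Big(1+\csc\frac\pi d\Big).$$
*The minimum over $\alpha$ is $\sqrt{1+\csc(\pi/d)}$.*

*Proof.* See Appendix B. ∎

### 6.3 The Special Case of Reversible Chains

Call $P$ *transitive* if the permutations of $\mathcal X$ that preserve $P$ act transitively.

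**Theorem 6.3.** *If $P$ is reversible and transitive, with eigenvalues $1>\lambda_2\ge\dots\ge0$, then*
$$\lim_{T\to\infty}\sqrt T\,\mathcal E_T^\star=\sqrt{\frac{1+\lambda_2}{1-\lambda_2}}.$$

*Proof.* By (18), $\Gamma\le\lambda_2/(1-\lambda_2)$, so Corollary 4.2 gives the upper bound.

Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the $\lambda_2$-eigenspace in $L^2(\pi)$. Transitivity implies $\sum_i\phi_i^2\equiv k$. For $u_i=\phi_i/\sqrt k$, equation (12) gives $\sum_i\sigma^2(u_i)=(1+\lambda_2)/(1-\lambda_2)$. Lemmas 5.1 and 5.2 give the lower bound. ∎

For the two-state chain of [5, Example 5.3.1] with $p\le1/2$, the limit is $\sqrt{(1-p)/p}$. For the lazy walk on $\{0,1\}^m$, it is $\sqrt{2m-1}$.

Reversible chains also show that both averaging and convexity of the individual losses are needed for our bounds.

**Proposition 6.4.** *Let $m>36$ be an integer and $k=\lceil m\log m\rceil$. Consider simple random walk on a connected 3-regular graph with $N\ge6\cdot4^k$ vertices. Fix a constant step size $\epsilon\le1/m$, and put $b=\epsilon(\sqrt m/6-1)$.*

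*(i) There are 3-Lipschitz convex losses on the Euclidean unit ball for which $\bar f(\theta_t)-\bar f(\theta^\star)\ge b$ for every $t\ge m$.*

*(ii) There is an oracle $g$ whose stationary mean $\bar g$ is the gradient of a convex function, and whose gap is at least $b(1-m\epsilon b)$. The diameter, the norm of $g$, and the Lipschitz constant of $g-\bar g$ in $\theta$ are bounded by universal constants.*

*Proof.* See Appendix B. ∎

On expanders, $\kappa$ stays bounded while $m$ can be arbitrarily large. Part (i) therefore rules out a cut norm bound on $T^{-1}\sum_t\mathbb E\bar f(\theta_t)-\bar f(\theta^\star)$. Part (ii) rules out such a bound for the full oracle class of [5].

## 7 Markov Chains with Countably Infinite State Spaces

It remains to show that Assumption 3.4 is necessary.

*Proof of Theorem 3.6(ii).* For a finite set $F\subseteq\mathcal X\setminus\{o\}$, let
$$u_F=\frac{\pi(o)A\mathbf 1_F-\pi(A\mathbf 1_F)\mathbf 1_{\{o\}}}{\pi(A)}.$$
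Then $\pi u_F=0$ and $|u_F|\le A$. By (12) and Kac's formula, $\sigma^2(u_F)$ is a fixed positive multiple of the variance of $S_F=\sum_{t<\tau_o}(A\mathbf 1_F)(X_t)$.

As $F$ increases, $S_F$ increases to $S-A(o)$, which has finite mean and infinite second moment. Thus $\sigma^2(u_F)\to\infty$. By Lemma 5.2, every $q$ is forced, and Lemma 5.1 gives $\sqrt T\,\mathcal E_T^\star\to\infty$. ∎

**Example 7.1.** Let $X_t\in\{0,1,\dots\}$ be the age of a renewal process whose inter-renewal time satisfies $\mathbb P(\tau>k)\asymp k^{-\gamma}$. Take $A(x)=(1+x)^m$, where $m\ge0$ and $\gamma>m+1$. Then $S\asymp\tau^{m+1}$, so the rate $T^{-1/2}$ is attainable exactly when $\gamma>2(m+1)$. The return time has no exponential moment, so the geometric drift condition of [5] fails for every $\gamma$.

## 8 Conclusion

For convex losses, the worst-case rate of averaged Markovian subgradient descent is determined, chain by chain, by $\pi(A^2)$ and a weighted cut norm of the Poisson operator. The upper bound carries over to the usual mirror maps. Our lower bounds are asymptotic in $T$ and concern algorithm (1) in the Euclidean setting, so they do not restrict other algorithms. Two questions remain open: the exact constant for a general chain, and the correct norm for the oracle class of [5].

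## Appendix A: Verification of Assumption 3.3

In the Euclidean setting, take $|\cdot|_\theta=\|\cdot\|_2$.

For entropy on the simplex, $\mu=1$ and $\|\cdot\|_*=\|\cdot\|_\infty$. Take $|w|_\theta^2=\sum_i\theta_iw_i^2$. Along the path $\theta(\gamma)\propto\theta_te^{-\gamma g_t}$,
$$\Big|\frac d{d\gamma}\langle w,\theta(\gamma)\rangle\Big|=|\mathrm{Cov}_{\theta(\gamma)}(w,g_t)|\le|w|_{\theta(\gamma)}\|g_t\|_\infty,$$
$$\Big|\frac d{d\gamma}|w|^2_{\theta(\gamma)}\Big|=|\mathrm{Cov}_{\theta(\gamma)}(w^2,g_t)|\le|w|_{\theta(\gamma)}\|w\|_\infty\|g_t\|_\infty .$$
Integrating over $0\le\gamma\le\epsilon_t$ gives both inequalities with $L=1/2$.

Finally, suppose that $H=\nabla^2h$ is Lipschitz on $\Theta$ and that $\langle y,H(\theta)y\rangle\ge\mu\|y\|^2$. Take $|w|_\theta^2=\mu\langle w,H(\theta)^{-1}w\rangle$. The optimality condition in (1) gives $\|\delta_t\|\le r$ and $\langle\nabla h(\theta_{t+1})-\nabla h(\theta_t),\delta_t\rangle\le\mu r^2$. Hence $\langle\delta_t,H(\theta_t)\delta_t\rangle\le\mu r^2(1+\mathcal O(r))$, and Cauchy–Schwarz gives the first inequality. The second holds because $H^{-1}$ is Lipschitz and uniformly positive definite on $\Theta$.

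## Appendix B: Proofs Omitted in Section 6

*Proof of Theorem 6.1.* Applying (4) directly to $\chi_t$ and using (8) gives
$$\sum_t\mathbb E\chi_t(X_t)\le T\Gamma+2B^2+B^2\sum_t\nu_t .$$
With $\Lambda=R\log(eT)$, inequality (9) becomes
$$\mathrm{gap}\le\frac M{\epsilon T}+s\Big(\frac12+\Gamma\Big)+\Delta^2\lambda+\frac{8B\Lambda}{\beta T}+2sB^2\Big(\frac1T+Ls+\frac{\beta s}\lambda+\frac\Lambda{\lambda T}\Big).$$
Take $\beta=\zeta^2/\Delta^2$ and $\lambda=Bs\zeta/\Delta^2$, and note that $\Lambda/T=s\zeta^3/\Delta^2$. The four terms involving $\beta$ or $\lambda$ equal $Bs\zeta$, $8Bs\zeta$, $2Bs\zeta$ and $2Bs\zeta^2$. ∎

*Proof of Theorem 6.2.* The matrix $PY$ is normal, with nonzero eigenvalues $\omega^j/(1-\omega^j)$ for $1\le j<d$. Thus $\Gamma\le\frac12\csc(\pi/d)$ by (18), and Theorem 4.1 gives the upper bound.

For the lower bound, fix $\rho,\delta>0$ with $\rho^2+5\delta^2<1$. Identify $\mathbb R^2$ with $\mathbb C$, and put
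$$r=\tfrac12\epsilon\rho\csc(\pi/d),\qquad p_x=r\omega^x,\qquad u_x=(p_x-p_{x+1})/\epsilon,$$
so that $|u_x|=\rho$. On $\{|w|\le\delta\}\times[-\delta,0]$, use the losses
$$f(w,z,x)=\max\big\{\langle u_x,w-p_x\rangle,\ -\rho\langle\omega^x,w-p_x\rangle+\delta z\big\}.$$
Take $T$ large, start at $(p_o,0)$, and select the subgradient $(u_x,0)$ at $(p_x,0)$. The iterates are then $(p_{X_t},0)$.

Averaging the second affine function over $x$ gives $\bar f(w,0)\ge\rho r$ for every $w$. For large $T$, we also have $\bar f(0,-\delta)=-\epsilon\rho^2/2$. The gap is therefore at least $\frac12\epsilon\rho^2(1+\csc(\pi/d))$.

Taking the product with the slope problem of Lemma 5.1 adds $\rho^2/(2\epsilon T)$. For large $T$, the product has diameter at most 1 and 1-Lipschitz losses. Now let $\rho\to1$. ∎

*Proof of Proposition 6.4.* As in the overfitting constructions of [2], we make the iterate record the samples. On $\mathbb R^N$, let $H(\theta)=\|\theta\|^2/(2\epsilon m)$ when $\|\theta\|\le\epsilon m$, and $H(\theta)=\|\theta\|-\epsilon m/2$ otherwise. Let $\theta^{(x)}$ be the restriction of $\theta$ to vertices at distance more than $k$ from $x$. Put $Q(\theta,x)=(\|\theta^{(x)}\|-\epsilon)_+$, and let $\bar Q$ be its stationary mean.

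(i) Use $f(\theta,x)=H(\theta)-\theta_x+Q(\theta,x)$ and $\theta_0=0$. Select the subgradient zero for $Q$ wherever $Q$ vanishes. By induction,
$$\theta_t=\epsilon\sum_{j=1}^t(1-1/m)^{j-1}e_{X_{t-j}}.$$
Indeed, this vector has norm at most $\epsilon m$. Its terms with $j>k$ have total mass at most $\epsilon me^{-k/m}\le\epsilon$, so $Q(\theta_t,X_t)=0$.

For $t\ge m$, the terms with $j\le m$ sum to a vector of norm at least $\epsilon\sqrt m/3$. At least half of the vertices lie at distance more than $2k$ from $X_t$. Hence $\bar Q(\theta_t)\ge\epsilon(\sqrt m/6-1/2)$, and
$$\bar f(\theta_t)-\bar f(0)\ge\bar Q(\theta_t)-\epsilon m/N\ge b.$$

(ii) Add a coordinate $y\in[0,1]$ with $y_0=1$, and use
$$g((\theta,y),x)=\big(\nabla H(\theta)-e_x,\ b+Q(\theta,x)-\bar Q(\theta)\big).$$
Its mean is the gradient of $H(\theta)-N^{-1}\sum_x\theta_x+by$, and its noise is 2-Lipschitz. The iterates $\theta_t$ are those of part (i). The last component of $g_t$ is at most $b$ for $t<m$ and is nonpositive afterwards. Thus $y_t\ge1-m\epsilon b$ for all $t$, and the gap is at least $b(1-m\epsilon b)$. ∎
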